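# THE NEAREST DOUBLY STOCHASTIC MATRIX CAN HAVE SUPEREXPONENTIALLY MANY BREAKPOINTS IN ITS PRESCRIBED ENTRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest doubly stochastic matrix with a prescribed $(1,1)$ entry is a piecewise affine function of the prescribed value. For all sufficiently large $n$, a symmetric matrix of order $n$ is constructed for which this function has at least $(\ln n)^{(1/4-o(1))n}$ pieces. Up to the constant in the exponent, this is optimal among paths on which at most $n\ln n$ entries switch between zero and nonzero. For unrestricted paths, a gap to the upper bound $n^{O(n)}$ remains. The nonsingularity condition of Bai, Chu, and Tan holds throughout the example, yet their Newton method needs many steps to reach high accuracy. With exact arithmetic and exact linear solves, its worst error after $k$ steps is at least $n^{-O(k)}$, for $k$ up to order $n\ln\ln n/\ln n$.

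**Key words.** doubly stochastic matrix, parametric quadratic programming, breakpoints, Newton's method, lower bound

**AMS subject classifications.** 65K05, 15B51, 90C31

## 1. Introduction.

The doubly stochastic matrices are the nonnegative square matrices whose rows and columns all sum to one. Moment matching for reduced models of circuits leads to the problem of approximating a given matrix by one of them while fixing the $(1,1)$ entry [1, 5].

In this paper we study how the answer depends on the value that is fixed. For $T=(t_{i,j})\in\mathbb R^{n\times n}$, $n\ge2$, and $0<t<1$, let $M(t)=(m_{i,j}(t))$ be the unique solution of

$$
\begin{cases}
\min & \frac12\|M-T\|_F^2\\
\text{s.t.} & M\mathbf e=\mathbf e,\quad \mathbf e^TM=\mathbf e^T,\\
& m_{1,1}=t,\quad M\ge0,
\end{cases}\tag{1}
$$

where $\mathbf e=(1,\dots,1)^T$. The entry $t_{1,1}$ has no influence on $M(t)$, and $t=t_{1,1}$ gives the problem of [1, 5].

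Without the constraint $M\ge0$, the solution is affine in $t$. With it, problem (1) was solved by alternating projections in [5] and by a dual Newton method in [1]. Bai, Chu, and Tan [1] proved quadratic convergence under the condition

$$\|L(t)\|_2<1.\tag{2}$$

Here $L(t)$ is obtained from $M(t)$ by replacing the $(1,1)$ entry by zero, deleting the last column, and dividing the first row and column by $\sqrt{1-t}$. Their experiments needed at most twelve iterations for $n\le5000$. Later Newton methods also handle singular Jacobians [3, 7, 9].

One might hope to strengthen these results to a formula for $M(t)$ with few cases, a short continuation in $t$, or quadratic convergence that sets in early for all $t$. We show that all three fail in the worst case. For all sufficiently large $n$, and with $K_n=(\ln n)^{(1/4-o(1))n}$, we prove the following.

- There are a symmetric $T$ and an interval $J$ on which $M(t)$ has at least $K_n$ affine pieces, although $\|L(t)\|_2\le1-1/(16n^3)$ on $J$ (Theorems 2.6 and 3.1). In a variant, condition (2) alternates between true and false at least $K_n$ times.
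- On this $J$, a piecewise rational approximation with $P$ pieces of degree at most $D$ has error at least $n^{-2}(P(D+1))^{-4}$ somewhere, provided that $P(D+1)\le K_n$ (Theorem 3.2). This gives lower bounds for the method of [1] in exact arithmetic (Corollary 3.3).
- Without a prescribed entry, one entry of the nearest doubly stochastic matrix to $\tau S$, for a suitable $S$, switches between zero and nonzero at least $(\ln n)^{(1/16-o(1))n}$ times as $\tau>0$ varies (Theorem 2.7).

Problem (1) is a parametric flow problem on $2n$ vertices. Exponential examples for parametric flows go back to Zadeh [14]. The closest earlier result is due to Klimm and Warode [8], whose networks with quadratic costs have $2j+2$ vertices and $2^{j+1}$ different supports. Regularization paths in statistics can also be exponentially long [4, 10]. For the ray $\tau S$, González-Sanz, Nutz, and Riveros Valdevenito [6] showed that the support need not be monotone when $n\ge5$. Our bounds exceed $C^n$ for every constant $C$, even though (1), unlike a general flow problem, has the same quadratic coefficient on every arc and no parallel arcs.

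We multiply oscillations by composing folding maps, as is done for neural networks in [11, 13]. The comparison of oscillation counts in section 3 follows ideas of Mulmuley [12] and Telgarsky [13]. The new ingredient is a realization of $q$-fold maps inside (1), with $q$ nearly $\ln n$, at an average cost of $4+o(1)$ rows per map.

We use the following notation.

- $(y)_+=\max\{0,y\}$, applied entrywise to matrices.
- $\Pi(T)$ is the nearest doubly stochastic matrix to $T$, with no entry prescribed.
- For an interval $J\subseteq(0,1)$, $N(T,J)$ is the least number of intervals that cover $J$ and on each of which $M(t)$ is affine.
- An entry *switches* on $J$ if it is zero for some $t\in J$ and positive for another.

## 2. The solution path.

In this section we bound $N(T,J)$ from above and then construct the examples.

By the Karush–Kuhn–Tucker conditions, a matrix $M$ that is feasible for (1) equals $M(t)$ if and only if there are $\xi,\zeta\in\mathbb R^n$ with

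$$m_{i,j}=(t_{i,j}+\xi_i+\zeta_j)_+\qquad\forall\,(i,j)\ne(1,1).\tag{3}$$

Likewise, a doubly stochastic $M$ equals $\Pi(T)$ if and only if such a formula holds for all $(i,j)$. The upper bound is a standard consequence.

**THEOREM 2.1.** *The solution $M(t)$ is piecewise affine in $t$ and continuous in $(T,t)$. If $E\ge2n$ and at most $E$ entries switch on $J$, then*

$$N(T,J)\le\Big(\frac{eE}{2n}\Big)^{2n}.$$

*In particular, $N(T,J)\le(en/2)^{2n}$ for all $T$ and $J$.*

*Proof.* Fix a set $Z$ of positions other than $(1,1)$. Consider the triples $(t,\xi,\zeta)$ for which the arguments in (3) are positive on $Z$ and nonpositive elsewhere, and for which (3) and $m_{1,1}=t$ give a feasible matrix. These triples form a convex set, and the matrix is an affine function on it. Hence the values of $t$ with support $Z\cup\{(1,1)\}$ form an interval on which $M(t)$ is affine.

Replacing "positive" by "nonnegative" shows that the graph of $M$ is the part of a finite union of polyhedra lying over $(0,1)$. It is therefore relatively closed, and since $M$ is bounded, $M$ is continuous. For fixed $t$, the solution is the projection of $T$ onto a convex set and so is nonexpansive in $T$. Joint continuity follows.

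Subtracting a small positive number from all $\xi_i$ makes every argument in (3) nonzero without changing which are positive. Thus different supports on $J$ give different regions of an arrangement of at most $E$ hyperplanes in $\mathbb R^{2n}$. There are at most $\sum_{i\le2n}\binom{\lfloor E\rfloor}{i}\le(eE/(2n))^{2n}$ regions [2]. ∎

For symmetric matrices, it is convenient to describe (3) by a graph. A *network* is a simple graph with a distinguished vertex $1$ and a number $\gamma_i>0$ at each vertex. Each edge $ij$ is either *linear*, with $\varphi_{ij}(y)=y$, or a *switch* with threshold $c_{ij}\in[0,1]$, with $\varphi_{ij}(y)=(y-c_{ij})_+$. Define

$$\Phi_i(u):=\gamma_iu_i+\sum_{j\sim i}\varphi_{ij}(u_i+u_j).\tag{4}$$

The network is *standard* if all $\gamma_i=2$. Each $\varphi_{ij}$ is nondecreasing and satisfies $|\varphi_{ij}(y)|\le|y|$. In particular, $\Phi(0)=0$. For a set $U$ of vertices, let $\partial U$ be the set of vertices outside $U$ that have a neighbor in $U$. A maximum over the empty set is taken to be zero.

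**LEMMA 2.2.** *Any values of $u$ outside $U$ extend uniquely to a solution of $\Phi_i(u)=0$, $i\in U$. Any two solutions $u,v$ of these equations satisfy*

$$\max_{i\in U}|u_i-v_i|\le\max_{i\in\partial U}|u_i-v_i|,$$

*with strict inequality if the left side is positive.*

*Proof.* The map $(\Phi_i)_{i\in U}$ is the gradient of a strongly convex function of $(u_i)_{i\in U}$, which gives existence and uniqueness. Let $i\in U$ attain the left side, and suppose without loss of generality that $u_i-v_i>0$. If this number were at least the right side, then $u_i+u_j\ge v_i+v_j$ for every neighbor $j$ of $i$. This would give $\Phi_i(u)-\Phi_i(v)\ge\gamma_i(u_i-v_i)>0$, a contradiction. ∎

The *state* $u(s)$ with input $s$ is defined by $u_1=s$ and $\Phi_i(u)=0$ for $i\ne1$. By Lemma 2.2 it is continuous in $s$, and $|u_i(s)|\le|s|$ for all $i$.

In all our networks, vertex $1$ will have two or three edges, all linear. By the strict inequality in Lemma 2.2, the function

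$$I(s):=\sum_{j\sim1}\big(s+u_j(s)\big)$$

is then strictly increasing.

Given a standard network on $\{1,\dots,n\}$, let $\nu_i$ be the number of linear edges at $i$. Put $\varepsilon=1/(8n)$ and define a symmetric matrix $T$ by

$$
t_{i,j}:=\begin{cases}
1-\nu_i/(2n)&\text{if } i=j,\\
1/(2n)&\text{if } ij\text{ is a linear edge},\\
-\varepsilon c_{ij}&\text{if } ij\text{ is a switch},\\
-1&\text{otherwise.}
\end{cases}\tag{5}
$$

**LEMMA 2.3.** *The function $t(s):=t_{1,1}-\varepsilon I(s)$ is a decreasing homeomorphism from $[-1,1]$ onto an interval $J\subset(0,1)$, and*

$$m_{i,j}(t(s))=\big(t_{i,j}+\varepsilon u_i(s)+\varepsilon u_j(s)\big)_+\qquad\forall\,(i,j)\ne(1,1).\tag{6}$$

*On $J$, the diagonal entries and the entries of linear edges are at least $1/(4n)$, and the entries of nonadjacent pairs are zero.*

*Proof.* Define $M$ by the right side of (6) and $m_{1,1}=t(s)$. Since $\varepsilon|u_i+u_j|\le1/(4n)$, the stated bounds hold away from $(1,1)$. A linear edge has entry $1/(2n)+\varepsilon\varphi_{ij}(u_i+u_j)$, and a switch has entry $\varepsilon\varphi_{ij}(u_i+u_j)$. Thus row $i\ne1$ has sum $1+\varepsilon\Phi_i(u)=1$.

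The off-diagonal entries of row $1$ sum to $1-t(s)$, and this sum lies in $(0,3/4)$. So $t(s)\in(1/4,1)$, and $M$ is feasible by symmetry. It satisfies (3) with $\xi=\zeta=\varepsilon u$. ∎

It remains to find a small standard network whose state oscillates many times. We begin with two convex functions whose inverses cross repeatedly. Let $q\ge12$ be an integer. Starting from $\alpha_0=-15$, $\beta_0=-14$, and $w_0=-210$, define for $i=1,\dots,q$

$$
\begin{gathered}
B_i=4i+11,\qquad A_i=B_i+(-1)^i,\\
\alpha_i=\alpha_{i-1}+2B_i,\qquad \beta_i=\beta_{i-1}+2A_i,\qquad w_i=w_{i-1}+2A_iB_i .
\end{gathered}\tag{7}
$$

Then $A_1=14$, $A_{i+1}-A_i\in\{2,6\}$, and $\alpha_i,\beta_i>0$ for $i\ge1$. Let

$$
f(y):=14y+\sum_{i=1}^{q-1}(A_{i+1}-A_i)(y-\alpha_i)_+,\qquad
g(y):=15y+4\sum_{i=1}^{q-1}(y-\beta_i)_+ .\tag{8}
$$

The slope of $f$ on $[\alpha_{i-1},\alpha_i]$ is $A_i$, and that of $g$ on $[\beta_{i-1},\beta_i]$ is $B_i$. By induction, for $0\le i\le q$,

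$$f(\alpha_i)=g(\beta_i)=w_i,\qquad \alpha_i-\beta_i=(-1)^{i+1},\qquad |w_i|\le2q(4q+12)^2\le50q^3.\tag{9}$$

We use the scales $\lambda_k:=(500q^3)^{-k}$ and $\sigma_k:=10\lambda_k$, so that

$$\sigma_k|w_i|\le\lambda_{k-1}.\tag{10}$$

*Example* 1. Let $d,\ell,r$ be positive integers with $r\ge\lceil d/\ell\rceil(4q+8)$. The network has the input vertex $z_0=1$, $d$ *stages*, and $r$ further vertices called *rails*. Rails have $\gamma_i=2r+2$, and all other vertices have $\gamma_i=2$.

Stage $k$ consists of four vertices $a_k,b_k,h_k,z_k$ and two paths of linear edges,

$$z_{k-1}-a_k-z_k\qquad\text{and}\qquad z_{k-1}-b_k-h_k-z_k .$$

The stages are divided into $\lceil d/\ell\rceil$ *blocks* of at most $\ell$ consecutive stages. Each block receives its own $4q+8$ rails, and any remaining rails are isolated. Stage $k$ is joined to the rails of its block as follows.

- The vertex $a_k$ is joined to $A_q-4\le4q+8$ distinct rails. Ten of these edges are linear. For each $i=1,\dots,q-1$, exactly $A_{i+1}-A_i$ of them are switches with threshold $\sigma_k\alpha_i$.
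- The vertex $b_k$ is joined to $q-1$ distinct rails by switches with thresholds $4\sigma_k\beta_i$, $i=1,\dots,q-1$.

The thresholds lie in $[0,1]$ by (8)–(10). We also allow two optional vertices of degree one. The first is joined to $z_0$ by a linear edge and serves only to adjust the parity of the number of vertices. The second, the *probe* $p$, is joined to $z_d$ by a switch with threshold zero.

If every stage had private rails, only $O(n/q)$ stages would fit on $n$ vertices, and the bound would be merely exponential. Sharing rails lets early stages disturb later ones, which work at much smaller scales. The next theorem gives a block length for which the disturbance is harmless.

**THEOREM 2.4.** *In Example* 1, *assume that*

$$2r+2>4\ell\,(500q^3)^{\ell}.\tag{11}$$

*Then for each $k=1,\dots,d$ there are $q^k+1$ increasing inputs in $[-1,1]$ at which $u_{z_k}$ takes the values $\pm\lambda_k$ with alternating signs.*

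*Proof.* We first establish the following claim. *If a state satisfies $|u_{z_j}|\le\lambda_j$ for all $j<k$, and $u_{z_{k-1}}=-\sigma_kw_i$ for some $0\le i\le q$, then*

$$(-1)^iu_{z_k}\ge\lambda_k.\tag{12}$$

Let the block containing stage $k$ begin with stage $k_0+1$, and let $\chi$ be the maximum of $|u_j|$ over its rails. Consider the set formed by the stages after $k_0$, the rails of their blocks, and the probe if present. Its boundary is $\{z_{k_0}\}$. Lemma 2.2 with $v=0$ gives $|u_j|\le\lambda_{k_0}$ on this set. A rail has at most $2\ell$ edges, so its equation and (11) give

$$\chi\le\frac{4\ell\lambda_{k_0}}{2r+2}<\lambda_{k_0+\ell}\le\lambda_k .$$

Write $y=u_{z_k}$ and $\mu=\max\{|y|,\chi\}$. Define $v$ by

$$v_{z_{k-1}}=-\sigma_kw_i,\quad v_{a_k}=\sigma_k\alpha_i,\quad v_{b_k}=4\sigma_k\beta_i,\quad v_{h_k}=-\sigma_k\beta_i,$$

with all other components zero. By (9),

$$
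\Phi_{a_k}(v)=\sigma_k\big(f(\alpha_i)-w_i\big)=0,\quad
\Phi_{b_k}(v)=\sigma_k\big(g(\beta_i)-w_i\big)=0,\quad
\Phi_{h_k}(v)=4v_{h_k}+v_{b_k}=0.
$$

On the boundary of $\{a_k,b_k,h_k\}$, the vectors $u$ and $v$ differ by at most $\mu$. Lemma 2.2 and (9) therefore give

$$u_{a_k}+u_{h_k}=(-1)^{i+1}\sigma_k+R_1,\qquad|R_1|\le2\mu .$$

Next consider the set formed by the stages after $k$, the rails of later blocks, and the probe if present. Its boundary contains only $z_k$ and rails of the current block, so $|u_j|\le\mu$ on this set. The vertex $z_k$ has at most two neighbors $j$ in it. Let $R_2$ be the sum of the corresponding terms $\varphi_{z_kj}(y+u_j)$, so that $|R_2|\le4\mu$. The equation $\Phi_{z_k}(u)=0$ now reads

$$4y+R_1+R_2=(-1)^i\sigma_k.\tag{13}$$

It follows that $10\mu\ge\sigma_k$, that is, $\mu\ge\lambda_k>\chi$. Hence $\mu=|y|$. Each $y+u_j$ in $R_2$ therefore has the sign of $y$ or is zero, and the same holds for $R_2$. Since $|R_1|\le2|y|$, the left side of (13) has the sign of $y$. This proves (12).

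Call a closed interval in $[-1,1]$ a *$k$-sweep* if $|u_{z_j}|\le\lambda_j$ on it for all $j\le k$, and $u_{z_k}$ equals $\lambda_k$ at one endpoint and $-\lambda_k$ at the other. The interval $[-1,1]$ is a $0$-sweep.

By (10) and the intermediate value theorem, a $(k-1)$-sweep contains points $s_0,\dots,s_q$, in monotone order, with $u_{z_{k-1}}(s_i)=-\sigma_kw_i$. By (12), $u_{z_k}$ takes both values $\pm\lambda_k$ between $s_{i-1}$ and $s_i$. A shortest subinterval with these two endpoint values is a $k$-sweep.

By induction there are $q^k$ such $k$-sweeps with disjoint interiors. The values of $u_{z_k}$ at their endpoints, read from left to right, change sign at least $q^k$ times. ∎

Example 1 is not standard, because its rails have $\gamma_i=2r+2$. We must produce this value with few extra vertices, so all rails have to share them. At the same time, the blocks work at exponentially different scales, so the sharing should not couple the rails. The following construction cancels the coupling exactly.

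**LEMMA 2.5.** *In Example* 1, *reset $\gamma_i=2$ on the rails and join every two rails by a linear edge. Add $r+2$ new vertices with $\gamma_i=2$, each joined to every rail by a linear edge. The resulting standard network has the same states on the original vertices.*

*Proof.* Take a state $u$ of Example 1, and let $\Sigma$ be the sum of its values on the rails. Give each new vertex the value $y=-\Sigma/(r+2)$. The equation at a new vertex is $2y+ry+\Sigma=0$, which holds. At a rail $i$, the term $(2r+2)u_i$ has been replaced by

$$2u_i+\big((r-2)u_i+\Sigma\big)+(r+2)(u_i+y)=(2r+2)u_i .$$

All other equations are unchanged, and states are unique. ∎

We now choose the parameters. For large $n$, put $\omega=\ln\ln n$ and

$$
q=\Big\lfloor\frac{\ln n}{\omega^2}\Big\rfloor,\qquad
\ell=\Big\lfloor\frac{\ln n}{4\omega}\Big\rfloor,\qquad
d=\Big\lfloor\frac n4-\frac{3n}{\omega}\Big\rfloor,\qquad
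K_n:=q^d=(\ln n)^{(1/4-o(1))n}.\tag{14}
$$

The network of Lemma 2.5 has $4d+2r+3$ vertices apart from the optional ones. With or without the probe, we can choose $r$ and the parity vertex so that the total is $n$. Then $r=6n/\omega+O(1)$. For large $n$,

$$\lceil d/\ell\rceil(4q+8)=(4+o(1))\frac n\omega\le r,\qquad (500q^3)^\ell\le(\ln n)^{3\ell}\le n^{3/4}.$$

So there are enough rails, and (11) holds. Let $T_n$ and $J_n$ be the matrix (5) and the interval of Lemma 2.3 for the network without the probe. Let $\widehat T_n$ be the matrix for the network with the probe. Both matrices are symmetric, with rational entries in $[-1,1]$.

**THEOREM 2.6.** *For all sufficiently large $n$, the following hold for $T=T_n$.*

(i) *For each $k=1,\dots,d$ there are $q^k+1$ increasing points of $J_n$ at which $m_{z_k,z_k}(t)-t_{z_k,z_k}$ takes the values $\pm\lambda_k/(4n)$ with alternating signs.*

(ii) *$N(T_n,J_n)\ge K_n$, and the same bound holds for every matrix sufficiently close to $T_n$.*

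(iii) *At most $n\ln n$ entries switch on $J_n$.*

*Proof.* By Lemma 2.3, $m_{z_k,z_k}(t(s))-t_{z_k,z_k}=u_{z_k}(s)/(4n)$. Part (i) thus follows from Theorem 2.4.

Take $k=d$. Across the $K_n$ gaps between the points in (i), the entry alternately rises and falls. It therefore has $K_n$ successive affine pieces whose slopes alternate in sign. The strict signs at finitely many points persist under small perturbations of $T_n$. This proves (ii).

By Lemma 2.3, only entries belonging to switches can switch on $J_n$. Each stage has fewer than $5q$ switches, so there are at most $10qd\le n\ln n$ such entries. ∎

*Remark* 1. Theorem 2.1 with $E=n\ln n$ gives $N(T,J)\le(\ln n)^{(2+o(1))n}$. Hence, among paths on which at most $n\ln n$ entries switch, the largest number of pieces is $(\ln n)^{\Theta(n)}$.

The probe turns the oscillation into a change of support. Its equation $2u_p+(u_p+u_{z_d})_+=0$ gives $u_p=-\frac13(u_{z_d})_+$. Thus, for $T=\widehat T_n$,

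$$m_{p,z_d}(t(s))=\tfrac23\,\varepsilon\,\big(u_{z_d}(s)\big)_+ .\tag{15}$$

We use this to treat the path $\Pi(\tau S)$, which is the regularization path of quadratically regularized optimal transport with uniform marginals [6].

**THEOREM 2.7.** *For all sufficiently large $n$ there is a symmetric $S\in\mathbb R^{n\times n}$ such that one entry of $\Pi(\tau S)$ alternates between zero and nonzero at least $(\ln n)^{(1/16-o(1))n}$ times as $\tau>0$ increases.*

*Proof.* Let $n'=\lfloor(n+3)/4\rfloor$, $T=\widehat T_{n'}$, and $\varepsilon=1/(8n')$. We enlarge $T$ to a matrix $S$ of order $n$. For each index $i\ne1$, add three indices $i^*$ and set

$$S_{i,i}=-1,\qquad S_{i,i^*}=S_{i^*,i}=t_{i,i}/3,\qquad S_{i^*,i^*}=1-t_{i,i}/3 .$$

Add at most three further indices $o$, with $S_{o,o}=1$, to reach order $n$. The other entries of $T$ are kept, and all other new entries are $-1$.

For $|s|\le1$, let $u=u(s)$ and $\kappa=\Phi_1(u)=2s+I(s)$. Then $\kappa$ is strictly increasing in $s$, and $|\kappa|\le8$. Extend $u$ by $u_{i^*}=(\kappa-u_i)/3$ and $u_o=\kappa/2$, and put

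$$X_{i,j}=(S_{i,j}+\varepsilon u_i+\varepsilon u_j)_+ .$$

We have $\varepsilon|u_i+u_j|\le1/n'<1/6\le t_{i,i}/3$. Hence the new positive entries of $S$ remain positive in $X$, and the entries $-1$ become zero.

In an original row $i\ne1$, the diagonal entry $t_{i,i}+2\varepsilon u_i$ of (6) has been replaced by three entries with sum $t_{i,i}+2\varepsilon u_i+\varepsilon\kappa$. That row of $X$ therefore sums to $1+\varepsilon\kappa$. Rows $1$, $i^*$, and $o$ have sums $1+\varepsilon\Phi_1(u)$, $1+\varepsilon(3u_{i^*}+u_i)$, and $1+2\varepsilon u_o$, which also equal $1+\varepsilon\kappa$.

With $\tau=1/(1+\varepsilon\kappa)$, the matrix $\tau X$ is doubly stochastic and satisfies the optimality conditions for $\Pi(\tau S)$. Since $\tau$ is strictly monotone in $s$, Theorem 2.4 and (15) give $K_{n'}$ alternations of the $(p,z_d)$ entry. ∎

## 3. Consequences for Newton's method.

We first examine condition (2), which by [1, Theorem 2.6] expresses nonsingularity of the generalized Jacobians at the solution. The link between nonsingularity and connectedness used below is known; see [1, Remark 3] and [7].

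**THEOREM 3.1.** *Let $n$ be sufficiently large.*

(i) *For $T=T_n$ and all $t\in J_n$, we have $\|L(t)\|_2\le1-1/(16n^3)$.*

(ii) *For $T=\widehat T_n$, there are $K_n+1$ increasing values of $t$ at which* (2) *alternates between true and false. This persists under sufficiently small perturbations of $T$ and of these values.*

*Proof.* For $\xi,\zeta\in\mathbb R^n$ with $\zeta_n=0$, let

$$Q(\xi,\zeta)=\sum_{(i,j)\ne(1,1)}m_{i,j}(t)\,(\xi_i+\zeta_j)^2 .$$

If $\sqrt{1-t}\,\xi_1$ and $\sqrt{1-t}\,\zeta_1$ are taken as variables in place of $\xi_1$ and $\zeta_1$, the matrix of $Q$ is

$$\begin{bmatrix}I&L(t)\\L(t)^T&I\end{bmatrix},$$

whose least eigenvalue is $1-\|L(t)\|_2$. Let $G$ be the bipartite graph on rows and columns whose edges are the positive entries other than $(1,1)$. The equation $Q=0$ says that $\xi$ and $-\zeta$ share one constant value on each component of $G$. Thus (2) holds if and only if $G$ is connected.

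(i) The linear edges connect the network. Together with the diagonal entries other than $(1,1)$, they give a connected spanning subgraph of $G$ with entries at least $1/(4n)$. Every vertex is joined to column $n$ in this subgraph by a path with fewer than $2n$ edges. The Cauchy–Schwarz inequality along this path gives $\xi_i^2,\zeta_j^2\le8n^2Q$. Hence $\|\xi\|^2+\|\zeta\|^2\le16n^3Q$. The change of variables does not increase the norm, so (i) follows.

(ii) The same subgraph connects all rows and columns other than those of $p$. By (15), $G$ is connected exactly when $u_{z_d}>0$, and Theorem 2.4 supplies the required points. Connectedness persists under perturbation by continuity.

At a point with $u_{z_d}<0$, the solution is a direct sum $M_0\oplus[1]$, where the last block has index $p$. The off-diagonal arguments of (3) in row and column $p$ are strictly negative, and $M_0$ solves the problem with index $p$ deleted.

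For nearby data $(T',t')$, let $M_0'$ solve this smaller problem. It is positive on the connected subgraph above, so the equations $\xi_i+\zeta_j=m'_{i,j}-t'_{i,j}$ along a spanning tree determine its multipliers once one of them is fixed. They can therefore be chosen close to the old ones. With $\xi_p=\zeta_p=(1-t'_{p,p})/2$, the strict inequalities persist, and $M_0'\oplus[1]$ satisfies (3). So (2) still fails. ∎

*Remark* 2. In particular, (2) fails on an open set of data. The comment after [1, Theorem 2.6] that nonsingularity holds for almost all $T$ is therefore not valid in the sense of Lebesgue measure.

Next we show that the path in Theorem 2.6 is also hard to approximate. Say that a function on $J_n$ has *type $(P,D)$* if $J_n$ can be partitioned into at most $P$ intervals on each of which the function is a quotient of polynomials of degree at most $D$ with nonvanishing denominator. Single points count as intervals, and continuity is not required.

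**THEOREM 3.2.** *Let $n$ be sufficiently large and $T=T_n$. Suppose that every entry of $\widetilde M(t)$ has type $(P,D)$, where $P(D+1)\le K_n$. Then for some $t\in J_n$,*

$$\|\widetilde M(t)-M(t)\|_F\ge n^{-2}\big(P(D+1)\big)^{-4}.$$

*Proof.* Let $k\ge1$ be the least integer with $q^k\ge P(D+1)$. Then $k\le d$ and $q^k\le qP(D+1)$.

Suppose that the error is below $\lambda_k/(4n)$ at all $q^k+1$ points of Theorem 2.6(i). Then $\widetilde m_{z_k,z_k}(t)-t_{z_k,z_k}$ has strictly alternating signs there. One of the $P$ intervals contains $D+2$ consecutive points. On it, a nonzero numerator of degree at most $D$ has $D+1$ zeros, which is impossible.

For large $n$ we have $q\ge500$ and $4q^4\le n$. Therefore the error at some point is at least

$$\frac{\lambda_k}{4n}\ge\frac{q^{-4k}}{4n}\ge n^{-2}\big(P(D+1)\big)^{-4}.\qquad∎$$

To apply this result, we recall the method of [1]. Let $\mathcal A(M)\in\mathbb R^{2n}$ list the $n$ row sums, the first $n-1$ column sums, and the $(1,1)$ entry of $M$. Let $T(t)$ be $T$ with its $(1,1)$ entry replaced by $t$, and let $\mathbf b=(1,\dots,1,t)^T$. With $Y(x)=T(t)+\mathcal A^\star(x)$, the dual objective, up to a constant, and its gradient are

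$$\theta(x)=\tfrac12\|Y(x)_+\|_F^2-x^T\mathbf b,\qquad F(x)=\mathcal A(Y(x)_+)-\mathbf b .$$

**ALGORITHM 1** (see [1]).

**Step 0.** *Fix $\eta\in(0,1)$ and $\rho,\delta\in(0,1/2)$. Let $x^{(0)}$ solve $\mathcal A(Y(x))=\mathbf b$, and set $k=0$.*

**Step 1.** *Write $x=x^{(k)}$, $F=F(x)$, and $\bar\eta=\min\{\eta,\|F\|\}$. Let $V=\mathcal A\mathcal P\mathcal A^\star$, where $\mathcal P$ sets to zero the entries at which $Y(x)\le0$. If $V$ is nonsingular, find $\Delta x$ with*

$$\|F+V\Delta x\|\le\bar\eta\|F\|.\tag{16}$$

*If $V$ is singular, or if $F^T\Delta x>-\bar\eta\|\Delta x\|^2$, use $\Delta x=-F$.*

**Step 2.** *Find the least integer $j\ge0$ with $\theta(x+\rho^j\Delta x)-\theta(x)\le\delta\rho^jF^T\Delta x$. Set $x^{(k+1)}=x+\rho^j\Delta x$, increase $k$, and return to Step* 1.

We consider two versions, both in exact arithmetic. The *exact version* takes $\Delta x=-V^{-1}F$ in (16). The *CG version* runs conjugate gradients from zero and takes the first iterate satisfying (16). Write $M^{(k)}(t)=Y(x^{(k)})_+$.

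**COROLLARY 3.3.** *There is a constant $C$, depending only on $\rho$, such that the following hold for $T=T_n$, all sufficiently large $n$, and $k\ge1$.*

(i) *In the exact version, if $Ck\le n\ln\ln n/\ln n$, then $\|M^{(k)}(t)-M(t)\|_F\ge n^{-Ck}$ for some $t\in J_n$.*

(ii) *In the CG version, if $Ck^2\le n\ln\ln n/\ln n$, then $\|M^{(k)}(t)-M(t)\|_F\ge n^{-Ck^2}$ for some $t\in J_n$.*

*Proof.* We first bound the length of the line search. Since $\|\mathcal A\|^2\le2n+1$, the gradient $F$ has Lipschitz constant $2n+1$, and $\|V\|_2\le2n+1$. A nonsingular $V$ is a positive definite integer matrix, so $\det V\ge1$ and its least eigenvalue is at least $(2n+1)^{1-2n}$. Both exact and CG directions satisfy $-F^T\Delta x=\Delta x^TV\Delta x$. Thus every direction used, including $-F$, satisfies

$$-F^T\Delta x\ge(2n+1)^{1-2n}\|\Delta x\|^2 .$$

The test in Step 2 therefore holds once $\rho^j\le(2n+1)^{-2n}$. So only $O(n\ln n)$ values of $j$ can occur.

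Now take an interval on which the components of $x^{(k)}(t)$ are rational, with a common nonvanishing denominator and degrees at most $D$, where $D\ge1$. We subdivide it at the zeros of the nonzero polynomials that govern the tests, keeping these zeros as one-point intervals.

First fix the signs of the $n^2$ entries of $Y(x^{(k)})$. On each resulting interval, $V$ is constant and $F$ is rational of degree $O(D)$. The exact direction has degree $O(D)$ as well. The $i$th CG iterate, $i\le2n$, is

$$-W(W^TVW)^{-1}W^TF,\qquad W=[F,VF,\dots,V^{i-1}F],$$

and $W$ has full column rank wherever this iterate is reached. By Cramer's rule, the iterate has degree $O(nD)$.

Next fix the outcomes of the $O(n)$ tests in Step 1. After squaring, each is decided by the signs of $O(1)$ polynomials of degree $O(nD)$. Then fix the signs of the entries of $Y(x+\rho^j\Delta x)$ for all possible $j$. Finally fix the outcomes of the tests in Step 2, which are now also rational inequalities of degree $O(nD)$.

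These four subdivisions produce $(nD)^{O(1)}$ intervals. On each, $x^{(k+1)}$ and $M^{(k+1)}$ are rational of degree $O(nD)$. In the exact version, they are affine if $x^{(k)}$ is affine.

Since $x^{(0)}$ is affine in $t$, induction gives a constant $C_1$ such that the entries of $M^{(k)}$ have a type $(P,D)$ with $P(D+1)\le n^{C_1k}$ in the exact version and $P(D+1)\le n^{C_1k^2}$ in the CG version. As $\ln K_n\ge\frac15n\ln\ln n$ for large $n$, Theorem 3.2 proves both parts with $C=5C_1+2$. ∎

*Remark* 3. Suppose that a quadratic estimate $\|M^{(k)}(t)-M(t)\|_F\le2^{-2^{k-k_0}}$ holds for all $t\in J_n$ and all $k\ge k_0$. Taking the largest admissible $k$ in Corollary 3.3 gives $k_0=\Omega(n\ln\ln n/\ln n)$ for the exact version and $k_0=\Omega(\sqrt{n\ln\ln n/\ln n})$ for the CG version.

*Remark* 4. The proof of part (i) uses only that the starting point is affine in $t$ and that each step multiplies the number of affine pieces by at most a fixed power of $n$. The same bound, with another constant, holds for every method with these properties, even after unlimited preprocessing of $T$.

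## 4. Conclusions.

We have shown that varying one prescribed entry can drive the nearest doubly stochastic matrix through $(\ln n)^{(1/4-o(1))n}$ affine pieces, with symmetric data and with condition (2) satisfied throughout. This limits explicit formulas, continuation methods, and uniform convergence estimates for Newton's method.

The results are asymptotic and use entries with $O(n\ln\ln n)$ bits, so they do not conflict with the good performance reported in [1] on random data. We have not determined the exact worst case for unrestricted paths. Its logarithm lies between $(1/4-o(1))\,n\ln\ln n$ and $(2+o(1))\,n\ln n$. In our construction the obstacle is (11), which allows only $O(\ln n/\ln q)$ stages to share the same rails.

## REFERENCES

[1] Z.-J. Bai, D. Chu, and R. C. E. Tan, *Computing the nearest doubly stochastic matrix with a prescribed entry*, SIAM J. Sci. Comput., 29 (2007), pp. 635–655.

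[2] R. C. Buck, *Partition of space*, Amer. Math. Monthly, 50 (1943), pp. 541–544.

[3] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551, 2026.

[4] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3 (2012), pp. 168–195.

[5] W. Glunt, T. L. Hayden, and R. Reams, *The nearest doubly stochastic matrix to a real matrix with the same first moment*, Numer. Linear Algebra Appl., 5 (1998), pp. 475–482.

[6] A. González-Sanz, M. Nutz, and A. Riveros Valdevenito, *Monotonicity in quadratically regularized linear programs*, arXiv:2408.07871, 2024.

[7] H. Hu, H. Im, X. Li, and H. Wolkowicz, *A semismooth Newton-type method for the nearest doubly stochastic matrix problem*, Math. Oper. Res., doi:10.1287/moor.2023.1382.

[8] M. Klimm and P. Warode, *Computing all Wardrop equilibria parametrized by the flow demand*, arXiv:1805.12383, 2018.

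[9] X. Li, D. Sun, and K.-C. Toh, *On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope*, Math. Program., 179 (2020), pp. 419–446.

[10] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proceedings of the 29th International Conference on Machine Learning, 2012.

[11] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio, *On the number of linear regions of deep neural networks*, in Advances in Neural Information Processing Systems 27, 2014.

[12] K. Mulmuley, *Lower bounds in a parallel model without bit operations*, SIAM J. Comput., 28 (1999), pp. 1460–1509.

[13] M. Telgarsky, *Benefits of depth in neural networks*, in Proceedings of the 29th Conference on Learning Theory, 2016.

[14] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming, 5 (1973), pp. 255–266.
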